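\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Necessary and sufficient data-driven conditions for the local quadratic stabilization of saturated linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies ellipsoidal estimates of the basin of attraction and of the attractor for a discrete-time linear system with $m$ saturated inputs. The system is known through full-rank data with an energy bound on the noise. The sufficient condition of Seuret and Tarbouriech is extended to a hierarchy of matrix inequalities, which are linear once some scalars are fixed. The hierarchy is necessary and sufficient for some state feedback, however nonlinear, to enforce a quadratic dissipation inequality on each ellipsoid. For the plain decrease of the quadratic Lyapunov function, it is necessary and sufficient if the model is known or the closed loop is undisturbed. Otherwise it is sufficient, and necessary up to a factor two on the noise amplitudes. For a given decay margin, stopping at order $k$ costs at most a factor $\sqrt{1+m/k}$ on the saturation levels. The controller is a saturated linear gain if $m=1$, and a state-dependent mixture of gains in general. Examples show that the improvement can be arbitrarily large, even with two states and one input.
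\end{abstract}

\section{Introduction}
Quadratic Lyapunov functions reduce many robust control problems to linear matrix inequalities (LMIs) \cite{Boyd}. When no model is available, these inequalities can be built from measured data \cite{DPT}. For unconstrained linear systems and an energy bound on the noise, nothing is lost in doing so: the LMIs of \cite{vW,BDT} are necessary and sufficient for the quadratic stabilization of all the models that explain the data.

With saturated actuators, stability is in general only local, and the size of the certified region becomes the main concern \cite{HL,TGGQ}. Seuret and Tarbouriech \cite[Th.~2]{ST} gave a data-driven design that returns a saturated gain, an ellipsoidal estimate of the basin of attraction, and a smaller ellipsoid attracting the disturbed trajectories. It rests on the generalized sector condition, as do the designs of \cite{BZF,PBZF}. Polynomial systems are treated in \cite{MC}, and \cite{DDP} optimizes invariant ellipsoids globally, for exact data and unconstrained linear feedback. To our knowledge, the data-driven conditions for saturated systems are only sufficient. Exact invariance tests do exist for a known, undisturbed model under a given saturated gain \cite{HL02,LL,FPT}.

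The aim of this paper is to determine which pairs of ellipsoids can be obtained from the data by \emph{any} state feedback. Instead of bounding the saturation by a sector, we form weighted sums of the Lyapunov condition and the input constraints. Each weighted sum is met by its own linear gain, and finitely many such gains can be mixed into one admissible control law. This gives an exact model-based condition (Theorem~\ref{th1}) and a data-driven one (Theorem~\ref{th2}). The latter is exact for the dissipation inequality that underlies \cite{ST}, and for the decrease of the Lyapunov function in an undisturbed closed loop. When noisy data and disturbances are both present, our converse for the plain decrease property loses a factor two on the noise amplitudes. The lowest level of the hierarchy already accepts every pair certified in \cite{ST} (Proposition~\ref{prop}).

As in \cite{ST}, the data have full rank, both ellipsoids are level sets of one quadratic function, and the conditions contain products of scalars and matrices. With one input we keep the controller structure of \cite{ST}. With several inputs the control law solves two linear programs at each step.

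Section~\ref{sec:prob} states the problem. Sections~\ref{sec:model} and~\ref{sec:data} give the model-based and data-driven results. Section~\ref{sec:ex} exhibits three distinct reasons for which the gain over \cite{ST} can be unbounded, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, $\|\cdot\|$ for the spectral norm and $K_{(i)}$ for the $i$th row of $K$. The symbol $\ast$ denotes a block induced by symmetry, and $\E$ an expectation. Inequalities between vectors are componentwise. We set $\mathcal E(P,\alpha)=\{x: x^\top Px\le\alpha^{-1}\}$ and $\Xi_K=\begin{bsmallmatrix}I\\K\end{bsmallmatrix}$. The vector $\xi$ always stands for $\begin{bsmallmatrix}x\\u\end{bsmallmatrix}$.

\section{Problem formulation}\label{sec:prob}

\subsection{System data}
The plant is
\begin{equation}\label{sys}
x^+=Ax+B\sat(u)+w,\qquad x\in\R^n,\ u\in\R^m,
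\end{equation}
where $\sat$ is the componentwise projection onto $\mathbb U=\prod_{i=1}^m[-\bar u_i,\bar u_i]$, with $\bar u_i>0$.

\begin{assumption}\label{a1}
For a known $\lambda\ge0$, the disturbance stays in $\Omega_\lambda=\{w:|w|^2\le\lambda\}$.
\end{assumption}

The matrix $\Theta=[A\ B]$ belongs to a compact set $\mathcal C$. This set is a singleton in Section~\ref{sec:model}, and is defined by the data in Section~\ref{sec:data}.

\subsection{Preliminaries on weighted quadratic conditions}
A weight is a vector $\tau=(\tau_0,\dots,\tau_m)\ge0$. The entry $\tau_0$ will multiply the Lyapunov condition, and $\tau_i$ the $i$th input constraint. Let $D_\tau=\diag(\sqrt{\tau_i}/\bar u_i)_{i=1}^m$, and let $\Sigma$ be the simplex of weights with sum one.

\begin{definition}
A \emph{cover} is a family $(\mathcal T_1,\dots,\mathcal T_L)$ of nonempty finite sets of weights such that every $\sigma\in\Sigma$ satisfies $\sigma\le\tau$ for some $\tau$ in the convex hull of some $\mathcal T_\ell$.
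\end{definition}

The \emph{trivial cover} has $L=1$, and $\mathcal T_1$ is the set of vertices of $\Sigma$. Finer covers are obtained as follows.

\begin{lemma}\label{lem:cover}
Given an integer $k\ge1$ and $\delta\in(0,1)$, let
\[
\kappa_k=\sqrt{1+\tfrac mk},\quad q=1-\tfrac1{k+m},\quad J=\lceil(k+m)\ln\tfrac1\delta\rceil .
\]
Set $s_h=q^h$ for $0\le h\le J$, and $s_{J+1}=0$. Consider the weights $\tau=(1-s_{h+1},\,s_h\nu/k)$, where $0\le h\le J$ and $\nu$ is a vector of $m$ positive integers with sum $k+m-1$. The singletons $\{\tau\}$ form a cover $\mathcal T(k,\delta)$, with $L=(J+1)\binom{k+m-2}{m-1}$. Each of these weights has positive entries and satisfies
\begin{equation}\label{budget}
(1-\delta)\tau_0+\kappa_k^{-2}\textstyle\sum_{i=1}^m\tau_i\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma\in\Sigma$ as $(1-s,s\sigma')$, with $\sigma'$ a probability vector, and choose $h$ with $s_{h+1}\le s\le s_h$. The integers $\max\{1,\lceil k\sigma'_i\rceil\}$ have sum less than $k+m$. Increasing them if needed gives an admissible $\nu\ge k\sigma'$, so that $\sigma\le\tau$.

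The left side of \eqref{budget} equals $(1-\delta)(1-s_{h+1})+qs_h$. For $h<J$ we have $qs_h=s_{h+1}$. For $h=J$ we have $qs_J\le e^{-J/(k+m)}\le\delta$.
\end{proof}

For $Q\succeq0$, $\eta>0$ and $M\succ\eta Q$, we shall use the identity
\begin{equation}\label{id}
\max_v\big\{|b+Q^{1/2}v|^2_{M^{-1}}-\eta^{-1}|v|^2\big\}=|b|^2_{(M-\eta Q)^{-1}} .
\end{equation}
It follows by writing $|z|^2_{M^{-1}}=\max_y(2y^\top z-y^\top My)$ and maximizing first in $v$.

The next lemma says that a linear feedback suffices when there is one norm-bounded uncertainty and no hard input bound. This principle is classical \cite{RK,PUS}. The form we need is proved in the appendix, by a connectedness argument of the kind used in \cite{Yuan}.

\begin{lemma}\label{lem:one}
Let $M,T\succ0$ and $Q,N\succeq0$, and let $\Pi$ be symmetric. Assume that for every $x\ne0$ there is $u\in\R^m$ such that
\[
|\Theta\xi+Q^{1/2}v|^2_{M^{-1}}+u^\top Tu<x^\top\Pi x
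\]
whenever $|v|^2\le\xi^\top N\xi$. Then there are $K$ and $\eta>0$ such that $M\succ\eta Q$ and
\[
\Xi_K^\top\big(\Theta^\top(M-\eta Q)^{-1}\Theta+\eta^{-1}N\big)\Xi_K+K^\top TK\prec\Pi .
\]
\end{lemma}

\subsection{Control objectives}
Throughout, $W\succ0$, $P=W^{-1}$, $V(x)=|x|_P^2$ and $\eps>1$. We set $\eps_1=1$ and $\eps_2=\eps$. The problems posed in \cite{ST} ask for a feedback with the following properties, for all $\Theta\in\mathcal C$.
\begin{itemize}
\item[(P1)] If $w=0$, trajectories starting in $\mathcal E(P,1)$ tend to zero.
\item[(P2)] If $w\in\Omega_\lambda$, they are attracted by $\mathcal E(P,\eps)$.
\item[(P3)] The first ellipsoid is large and the second is small, as measured by $\alpha_1\eps+\alpha_2\Tr W$ for given $\alpha_1,\alpha_2>0$.
\end{itemize}
A converse theorem must specify what is required of $V$. We consider the decrease property sought in \cite{ST}, and the dissipation inequality through which it is obtained there. Neither restricts the form of the feedback.

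\begin{definition}
The pair $(W,\eps)$ is \emph{achievable} if for each $x\in\mathcal E(P,1)$ there is $u\in\mathbb U$ such that
\begin{equation}\label{ach}
V(\Theta\xi+w)<\max\{V(x),\eps^{-1}\}\quad\forall\,\Theta\in\mathcal C,\ w\in\Omega_\lambda .
\end{equation}
Given $\mu_1,\mu_2\in(0,1)$, it is \emph{$(\mu_1,\mu_2)$-dissipative} if, for $j=1,2$ and each $x\in\mathcal E(P,\eps_j)$, there is $u\in\mathbb U$ such that
\begin{equation}\label{dis}
V(\Theta\xi+\sqrt{\lambda\eps_j}\,d)<(1-\mu_j)V(x)+\mu_j|d|^2
\end{equation}
for all $\Theta\in\mathcal C$ and all $d\in\R^n$ with $(x,d)\ne0$.
\end{definition}

To treat both notions together, define
\begin{align*}
f_j(x,u)&=\max_{\Theta\in\mathcal C,\ |d|^2\le V(x)}V(\Theta\xi+\sqrt{\lambda\eps_j}\,d),\\
f_j^\mu(x,u)&=\mu V(x)+\max_{\Theta\in\mathcal C}|\Theta\xi|^2_{M_j(\mu)^{-1}},
\end{align*}
where $M_j(\mu)=W-\frac{\lambda\eps_j}{\mu}I$ is required to be positive definite. These functions are continuous, convex in $u$, and homogeneous of degree two in $(x,u)$. By \eqref{id},
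\[
f_j^\mu=\max_{\Theta\in\mathcal C,\,d}\big\{V(\Theta\xi+\sqrt{\lambda\eps_j}\,d)+\mu(V(x)-|d|^2)\big\}\ge f_j .
\]
Averaging over $\pm d$ shows that \eqref{dis} can be met at $x=0$ exactly when $M_j(\mu_j)\succ0$. For $x\ne0$ it then reads $f_j^{\mu_j}(x,u)<V(x)$. On the boundary of $\mathcal E(P,\eps_j)$, \eqref{ach} reads $f_j(x,u)<V(x)$.

Let $f$ stand for $f_j$ in the case of achievability, and for $f_j^{\mu_j}$ in the case of dissipativity. The property holds \emph{with margins $(\delta,\kappa)$} if, for $j=1,2$ and each $x$ on the boundary of $\mathcal E(P,\eps_j)$, some $u\in\kappa^{-1}\mathbb U$ gives $f(x,u)<(1-\delta)V(x)$.

Whenever the property holds, it has some margins $\delta>0$ and $\kappa>1$. Indeed, each $u$ can be moved into the interior of $\mathbb U$, it then serves a neighborhood of $x$, and the boundary is compact. In particular it has margins $(1/k,\kappa_k)$ for all large $k$.

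Finally, suppose that the margins are $(\delta,\kappa_k)$. By \eqref{budget} and homogeneity, every weight $\tau$ of $\mathcal T(k,\delta)$ satisfies
\begin{equation}\label{weighted}
\forall x\ne0\ \ \exists u:\quad\tau_0f(x,u)+\eps_j^{-1}|D_\tau u|^2<V(x).
\end{equation}

\section{Model-based local practical stabilization}\label{sec:model}
We first construct the control law. Suppose that we have a cover and, for $j=1,2$ and $\ell\le L$, gains $K_{j\ell}$ and symmetric matrices $G_{j\ell}$ such that
\begin{align}
f_j(x,K_{j\ell}x)&\le x^\top G_{j\ell}x&&\forall x,\label{Gbound}\\
\tau_0G_{j\ell}+\eps_j^{-1}K_{j\ell}^\top D_\tau^2K_{j\ell}&\prec P&&\forall\tau\in\mathcal T_\ell .\label{test}
\end{align}
For given $x$ and $j$, let $g_{0\ell}=x^\top G_{j\ell}x$ and $g_{i\ell}=(K_{j\ell}x)_i^2/(\eps_j\bar u_i^2)$ for $i\geq1$. Let $\theta$ be any probability vector minimizing $\max_{0\le i\le m}\sum_\ell\theta_\ell g_{i\ell}$, which is a linear program. Put $\pi_j(x)=\sum_\ell\theta_\ell K_{j\ell}x$. On $\mathcal E(P,1)$ the control law is
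\begin{equation}\label{law}
\pi(x)=(1-t)\pi_1(x)+t\,\pi_2(x),
\end{equation}
where $t\in[0,1]$ solves $1-t+t\sqrt\eps=\min\{\sqrt\eps,1/|x|_P\}$. Separate conditions on two nested ellipsoids were already used in \cite{HLC}, and the interpolation of admissible controls goes back to \cite{GC}.

\begin{lemma}\label{lem:mix}
Under \eqref{Gbound} and \eqref{test}, there is $\rho<1$ such that $u=\pi(x)$ lies in $\mathbb U$ and satisfies
\begin{equation}\label{concl}
\begin{aligned}
V(\Theta\xi)&\le\rho^2V(x),\\
V(\Theta\xi+w)&\le\rho^2\max\{V(x),\eps^{-1}\}
\end{aligned}
\end{equation}
for all $x\in\mathcal E(P,1)$, $\Theta\in\mathcal C$ and $w\in\Omega_\lambda$. If $m=1$, the same holds for $u=\sat(K_{2\ell}x)$, where $\mathcal T_\ell$ is any set containing a weight with $\tau_0\ge1$. Every cover has such a set.
\end{lemma}

\begin{proof}
Choose $\rho\in(0,1)$ such that \eqref{test} holds with $\rho^2P$ in place of $P$. Since $g_{i\ell}\ge0$, the minimax theorem for matrix games and the cover property give
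\begin{equation}\label{game}
\min_\theta\max_i\sum_\ell\theta_\ell g_{i\ell}=\max_{\sigma\in\Sigma}\min_\ell\sum_i\sigma_ig_{i\ell}\le\rho^2V(x).
\end{equation}
By convexity, $f_j(x,\pi_j(x))\le\rho^2V(x)$ and $|\pi_j(x)_i|\le\sqrt{\eps_j}\,\bar u_i|x|_P$.

Let $s=1-t+t\sqrt\eps$ and $u=\pi(x)$. Then $|u_i|\le s\bar u_i|x|_P\le\bar u_i$. Splitting $w=(1-t)w_1+tw_2$ with $w_j=\sqrt{\eps_j}\,w/s$, we also obtain
\begin{equation}\label{cone}
|\Theta\xi+w|_P\le\rho|x|_P\quad\text{if }\Theta\in\mathcal C,\ |w|\le s\sqrt\lambda\,|x|_P .
\end{equation}
This proves the first line of \eqref{concl}, and the second one when $V(x)\ge\eps^{-1}$.

Applying \eqref{cone} to $\pm w$ at a point where $V=\eps^{-1}$ shows that $|w|_P\le\rho/\sqrt\eps$ on $\Omega_\lambda$. Hence, if $\beta=\sqrt\eps\,|x|_P<1$ and $w\in\Omega_\lambda$,
\[
|\Theta\xi+w|_P\le|\Theta\xi+\beta w|_P+(1-\beta)|w|_P\le\rho/\sqrt\eps .
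\]

The cover property at $\sigma=(1,0,\dots,0)$ provides a weight with $\tau_0\ge1$. For the corresponding $\ell$ we have $G_{2\ell}\preceq\rho^2P$, so that $u=K_{2\ell}x$ also satisfies \eqref{cone}. If $m=1$, the inputs satisfying \eqref{cone} form an interval, and $\sat(K_{2\ell}x)$ lies between $K_{2\ell}x$ and $\pi(x)\in\mathbb U$. It therefore satisfies \eqref{cone}, and \eqref{concl} follows as before.
\end{proof}

Inequalities \eqref{concl} imply that $(W,\eps)$ is achievable. They solve (P1) with exponential convergence. They also solve (P2), since $\mathcal E(P,\eps)$ is reached in finite time and is never left.

\begin{theorem}\label{th1}
Let Assumption~\ref{a1} hold and let $\mathcal C=\{[A\ B]\}$. The pair $(W,\eps)$ is achievable if and only if there are a cover, matrices $Y_{j\ell}$ and scalars $\mu_{j\ell}>0$ such that
\begin{equation}\label{Phi}
\begin{bmatrix}
(1-\tau_0\mu_{j\ell})W&Y_{j\ell}^\top D_\tau&\sqrt{\tau_0}(AW+BY_{j\ell})^\top\\
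\ast&\eps_jI&0\\
\ast&\ast&M_j(\mu_{j\ell})
\end{bmatrix}\succ0
\end{equation}
for $j=1,2$, $\ell\le L$ and $\tau\in\mathcal T_\ell$. If the margins are $(\delta,\kappa_k)$, the cover $\mathcal T(k,\delta)$ can be used.
\end{theorem}

\begin{proof}
Drop the indices $j\ell$ and put $K=YP$. By a Schur complement and a congruence with $P$, \eqref{Phi} is equivalent to $M_j(\mu)\succ0$ together with \eqref{test}, where
\[
G=\mu P+(A+BK)^\top M_j(\mu)^{-1}(A+BK).
\]
Since $x^\top Gx=f_j^\mu(x,Kx)$, \eqref{Gbound} holds. Lemma~\ref{lem:mix} then proves sufficiency.

Conversely, take margins $(\delta,\kappa_k)$ and a weight $\tau$ of $\mathcal T(k,\delta)$. Then \eqref{weighted} is the hypothesis of Lemma~\ref{lem:one} for $M=W$, $Q=\lambda\eps_jI$, $N=\diag(P,0)$, $T=D_\tau^2/(\tau_0\eps_j)$ and $\Pi=P/\tau_0$. With $\mu=1/\eta$, its conclusion is $M_j(\mu)\succ0$ and \eqref{test}.
\end{proof}

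\begin{remark}
An individual gain $K_{j\ell}$ need be neither stabilizing nor compatible with the input bounds. Only the mixture has both properties.
\end{remark}

\section{Local data-driven control design}\label{sec:data}
The model is now replaced by data. The controller then faces two uncertainties, the model error and the disturbance, and the converse requires one more lemma.

\subsection{Data collections and assumption}
The columns of $\mathcal X,\mathcal X^+\in\R^{n\times p}$ and $\mathcal U\in\R^{m\times p}$ are $p$ measured states, their successors and the applied inputs. With $\mathcal Z=\begin{bsmallmatrix}\mathcal X\\\mathcal U\end{bsmallmatrix}$, we have $\mathcal X^+=\Theta\mathcal Z+\omega$ for an unknown noise matrix $\omega$.

\begin{assumption}\label{a2}
The matrix $R=\mathcal Z\mathcal Z^\top$ is nonsingular, and $\omega\omega^\top\preceq\Delta$ for a known $\Delta\succeq0$.
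\end{assumption}

The setting of \cite{ST} is $\Delta=p\lambda\Delta_\omega$. Keeping $\Delta$ separate from $\lambda$ also allows noisy data with an undisturbed closed loop. The models that explain the data form the set
\[
\mathcal C=\{\Theta:(\mathcal X^+-\Theta\mathcal Z)(\mathcal X^+-\Theta\mathcal Z)^\top\preceq\Delta\}.
\]
Define
\[
\hat\Theta=\mathcal X^+\mathcal Z^\top R^{-1},\qquad
Q=\Delta-\mathcal X^+\mathcal X^{+\top}+\hat\Theta R\hat\Theta^\top .
\]
Completing the square, as in \cite{BDT}, shows that $\Theta\in\mathcal C$ if and only if $(\Theta-\hat\Theta)R(\Theta-\hat\Theta)^\top\preceq Q$, and that $0\preceq Q\preceq\Delta$. Hence $\mathcal C=\{\hat\Theta+Q^{1/2}\Upsilon R^{-1/2}:\|\Upsilon\|\le1\}$ and
\begin{equation}\label{image}
\{\Theta\xi:\Theta\in\mathcal C\}=\{\hat\Theta\xi+Q^{1/2}v:|v|\le|R^{-1/2}\xi|\}.
\end{equation}

\subsection{Relaxation with two uncertainties}
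The following counterpart of Lemma~\ref{lem:one} loses a factor that is independent of all dimensions.

\begin{lemma}\label{lem:two}
Let $\mathsf A,\mathsf C,E_1,E_2$ be matrices of compatible sizes. Assume that for every $x\ne0$ there is $u\in\R^m$ such that
\[
|\mathsf A\xi+E_1v+E_2d|<|x|_P
\]
whenever $|v|\le2|\mathsf C\xi|$ and $|d|\le2|x|_P$. Then there are $K$ and $\eta,\mu>0$ such that $\Gamma=I-\eta E_1E_1^\top-\mu^{-1}E_2E_2^\top\succ0$ and
\[
\Xi_K^\top\big(\mathsf A^\top\Gamma^{-1}\mathsf A+\eta^{-1}\mathsf C^\top\mathsf C\big)\Xi_K\prec(1-\mu)P .
\]
\end{lemma}

The proof is given in the appendix.

\subsection{Data-driven local stabilization of saturated systems}
The data enter through the same block as in \cite{vW,BDT,ST}, namely
\[
\Lambda_j(\mu,\eta)=\begin{bmatrix}
M_j(\mu)+\eta(\mathcal X^+\mathcal X^{+\top}-\Delta)&-\eta\mathcal X^+\mathcal Z^\top\\
\ast&\eta\mathcal Z\mathcal Z^\top\end{bmatrix}.
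\]
The control law uses the matrices
\[
H_j(\mu,\eta)=\hat\Theta^\top(M_j(\mu)-\eta Q)^{-1}\hat\Theta+\eta^{-1}R^{-1}.
\]

\begin{theorem}\label{th2}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Given $(W,\eps)$ and a cover, consider the inequalities
\begin{equation}\label{Psi}
\begin{bmatrix}
(1-\tau_0\mu_{j\ell})W&Y_{j\ell}^\top D_\tau&\sqrt{\tau_0}\,[\,0\ \ W\ \ Y_{j\ell}^\top]\\
\ast&\eps_jI&0\\
\ast&\ast&\Lambda_j(\mu_{j\ell},\eta_{j\ell})
\end{bmatrix}\succ0
\end{equation}
for $j=1,2$, $\ell\le L$ and $\tau\in\mathcal T_\ell$, in the variables $Y_{j\ell}\in\R^{m\times n}$ and $\mu_{j\ell},\eta_{j\ell}>0$.
\begin{itemize}
\item[(i)] If \eqref{Psi} holds, then the law \eqref{law} with $K_{j\ell}=Y_{j\ell}P$ and
\[
G_{j\ell}=\mu_{j\ell}P+\Xi_{K_{j\ell}}^\top H_j(\mu_{j\ell},\eta_{j\ell})\Xi_{K_{j\ell}}
\]
ensures \eqref{concl}, and hence solves (P1) and (P2). If $m=1$, so does the saturated gain of Lemma~\ref{lem:mix}.
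\item[(ii)] The pair is $(\mu_1,\mu_2)$-dissipative if and only if \eqref{Psi} is feasible for some cover with $\mu_{j\ell}=\mu_j$ for all $\ell$.
\item[(iii)] If $\lambda=0$, the pair is achievable if and only if \eqref{Psi} is feasible for some cover.
\item[(iv)] If the pair is achievable for the bounds $(4\lambda,4\Delta)$, then \eqref{Psi}, written for $(\lambda,\Delta)$, is feasible for some cover.
\item[(v)] In (ii)--(iv), if the property of the pair holds with margins $(\delta,\sqrt{1+m/k})$, the cover $\mathcal T(k,\delta)$ can be used.
\end{itemize}
\end{theorem}

\begin{proof}
We have $\mathcal X^+\mathcal Z^\top=\hat\Theta R$ and $\mathcal X^+\mathcal X^{+\top}-\Delta=\hat\Theta R\hat\Theta^\top-Q$. The Schur complement of $\eta R$ in $\Lambda_j$ is therefore $M_j(\mu)-\eta Q$, and the lower right block of $\Lambda_j^{-1}$ is $H_j$. It follows that \eqref{Psi} is equivalent to
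\begin{equation}\label{equiv}
M_j(\mu_{j\ell})\succ\eta_{j\ell}Q\quad\text{together with \eqref{test}},
\end{equation}
with $K_{j\ell}$ and $G_{j\ell}$ as in (i).

\emph{Sufficiency.} By \eqref{image} and \eqref{id},
\[
f_j(x,K_{j\ell}x)\le f_j^{\mu_{j\ell}}(x,K_{j\ell}x)\le x^\top G_{j\ell}x .
\]
Lemma~\ref{lem:mix} gives (i) and the sufficiency in (iii). If $\mu_{j\ell}=\mu_j$, convexity and \eqref{game} also give $f_j^{\mu_j}(x,\pi_j(x))\le\rho^2V(x)$. Since $\pi_j(x)\in\mathbb U$ on $\mathcal E(P,\eps_j)$ and $M_j(\mu_j)\succ0$, the pair is $(\mu_1,\mu_2)$-dissipative.

\emph{Necessity.} Margins always exist, so it suffices to prove (v). The sets of $\mathcal T(k,\delta)$ are singletons. We may thus fix $j$ and one weight $\tau$, and derive \eqref{equiv} from \eqref{weighted}.

In case (ii), use \eqref{image} and apply Lemma~\ref{lem:one} to $\hat\Theta$ and $Q$, with
\[
M=M_j(\mu_j),\ \ N=R^{-1},\ \ T=\frac{D_\tau^2}{\tau_0\eps_j},\ \ \Pi=(\tau_0^{-1}-\mu_j)P .
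\]
Its conclusion is exactly \eqref{equiv}.

In case (iii), $M_j(\mu)=W$ for all $\mu$. The same argument with $\Pi=P/\tau_0$ gives \eqref{equiv} without the term $\mu P$ in $G$. The inequality is strict, so this term can be restored with a small $\mu>0$.

In case (iv), replacing $\Delta$ by $4\Delta$ leaves $\hat\Theta$ and $R$ unchanged, and turns $Q$ into $Q+3\Delta\succeq4Q$. The enlarged model set thus contains $\hat\Theta+2Q^{1/2}\Upsilon R^{-1/2}$ for all $\|\Upsilon\|\le1$. Hence \eqref{weighted}, written for $(4\lambda,4\Delta)$, implies the hypothesis of Lemma~\ref{lem:two} with
\begin{gather*}
\mathsf A=\begin{bmatrix}\sqrt{\tau_0}P^{1/2}\hat\Theta\\ \eps_j^{-1/2}[\,0\ \ D_\tau]\end{bmatrix},\qquad
\mathsf C=\sqrt{\tau_0}R^{-1/2},\\
E_1=\begin{bmatrix}P^{1/2}Q^{1/2}\\0\end{bmatrix},\qquad
E_2=\begin{bmatrix}\sqrt{\tau_0\lambda\eps_j}P^{1/2}\\0\end{bmatrix}.
\end{gather*}
Let $K,\eta,\mu'$ be given by that lemma, and put $\mu=\mu'/\tau_0$. Then $\Gamma=\diag\big(P^{1/2}(M_j(\mu)-\eta Q)P^{1/2},I\big)\succ0$ and
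\[
\tau_0\Xi_K^\top H_j(\mu,\eta)\Xi_K+\eps_j^{-1}K^\top D_\tau^2K\prec(1-\tau_0\mu)P,
\]
which is \eqref{equiv}.
\end{proof}

We can now address (P3).

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{itemize}
\item[(a)] Fix $\mu_{j\ell}=\mu_j\in(0,1)$. Maximizing $\alpha_1\eps+\alpha_2\Tr W$ subject to $\eps>1$ and \eqref{Psi} with $\mathcal T(k,1/k)$ is a semidefinite program. As $k\to\infty$, its value tends to the supremum of this cost over all $(\mu_1,\mu_2)$-dissipative pairs.
\item[(b)] Let $\lambda=0$. Suppose that some state feedback ensures $V(x^+)<(1-\delta)V(x)$ on $\mathcal E(P,1)\setminus\{0\}$ for all $\Theta\in\mathcal C$. Then \eqref{Psi} with $\mathcal T(k,\delta)$ is feasible for $W/(1+m/k)$ and any $\eps>1$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), \eqref{Psi} is linear in $(W,\eps,Y_{j\ell},\eta_{j\ell})$. Every feasible pair is dissipative, and every dissipative pair is feasible for all large $k$. For (b), dividing states and inputs by $\kappa_k\sqrt{\eps_j}$ shows that $(W/\kappa_k^2,\eps)$ is achievable with margins $(\delta,\kappa_k)$.
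\end{proof}

In our notation, the constraints of \cite[Th.~2]{ST} are $\eps>1$, $\begin{bsmallmatrix}W&Z_{(i)}^\top\\\ast&\bar u_i^2\end{bsmallmatrix}\succ0$ for all $i$, and
\begin{equation}\label{old}
\begin{bmatrix}
(1-\mu)W&(Y+Z)^\top&[\,0\ \ W\ \ Y^\top]\\
\ast&2S&[\,0\ \ 0\ \ S\,]\\
\ast&\ast&\Lambda_2(\mu,\eta)\end{bmatrix}\succ0,
\end{equation}
with $S$ diagonal, $\mu\in(0,1)$ and $\eta>0$.

\begin{proposition}\label{prop}
If these constraints hold, then $K=-ZP$ does not saturate on $\mathcal E(P,1)$, and $f_2(x,Kx)<V(x)$ for $x\ne0$. Moreover, \eqref{Psi} holds with $Y_{j\ell}=-Z$, $\mu_{j\ell}=\mu$ and $\eta_{j\ell}=\eta$ for every cover whose weights lie in $\Sigma$, including the trivial one.
\end{proposition}

\begin{proof}
In \eqref{old}, subtract $(Y+Z)^\top S^{-1}$ times the second block row from the first, and do the same for the columns. Deleting the second block row and column leaves
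\[
\begin{bmatrix}(1-\mu)W&[\,0\ \ W\ \ {-Z^\top}]\\\ast&\Lambda_2(\mu,\eta)\end{bmatrix}\succ0,
\]
so that $G_{2\ell}\prec P$. Also $G_{1\ell}\preceq G_{2\ell}$, because $M_1(\mu)\succeq M_2(\mu)$. The other constraints give $K_{(i)}^\top K_{(i)}\prec\bar u_i^2P$. Since $\eps_j\ge1$, a convex combination of these inequalities gives \eqref{test} for every $\tau\in\Sigma$.
\end{proof}

\begin{remark}
The ellipsoids of \cite{ST} can thus always be obtained with a single unsaturated gain. Hu and Lin made this observation for model-based designs \cite{HL}.
\end{remark}

\begin{remark}
One may replace each singleton $\{\tau\}$ of $\mathcal T(k,\delta)$ by the vertices of $\{\sigma\in\Sigma:\sigma\le\tau\}$. The new cover has the same $L$ and still satisfies (v), since the left side of \eqref{test} is monotone in $\tau$. By Proposition~\ref{prop}, it accepts every pair of \cite{ST}, for all $k$ and $\delta$.
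\end{remark}

\begin{remark}
Each inequality in \eqref{Psi} has the same size as \eqref{old}. With $\mathcal T(k,\delta)$, their number is independent of $n$ and $p$, and polynomial in $m$ for fixed $k$. Item (ii) calls for a search over two scalars only. In item (iv) and in Theorem~\ref{th1}, $\mu_{j\ell}$ may depend on $\ell$. Testing a given pair is then a convex problem, but the inequalities are not jointly convex in $W$ and the $\mu_{j\ell}$.
\end{remark}

\section{Numerical application}\label{sec:ex}
The examples below can be checked by hand. A known model corresponds to $\Delta=0$, and then \eqref{Phi} implies \eqref{Psi} for large $\eta_{j\ell}$. These inequalities are strict. They therefore persist when a zero value of $\Delta$ or $\lambda$ is replaced by a small positive one, as the assumptions of \cite{ST} require.

\subsection{Model-based solution}
Consider $x^+=x+\sat(u)+w$, with $\bar u_1=1$ and $0<\lambda<1$. Let $r_1=\sqrt W$ and $r_2=\sqrt{W/\eps}$ be the two radii. The feedback $u=-x$ shows that all radii $r_1>r_2>\sqrt\lambda$ are achievable, so Theorem~\ref{th1} certifies them. For the design of \cite{ST}, Proposition~\ref{prop} gives $|K|r_1\le1$ and $|1+K|r_2+\sqrt\lambda<r_2$. Hence $r_1<r_2/\sqrt\lambda$. In this example, the trade-off between basin and attractor is entirely due to the condition used.

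The example of \cite{ST} has $\bar u_1=5$ and
\[
A=\begin{bsmallmatrix}0.8&0.5\\-0.4&1.2\end{bsmallmatrix},\qquad B=\begin{bsmallmatrix}0\\1\end{bsmallmatrix}.
\]
For $\lambda=0.05$, the model-based solution reported there is $W_0=\begin{bsmallmatrix}78.67&-14.16\\-14.16&27.09\end{bsmallmatrix}$ with $\eps=79.54$. Take the trivial cover, $W=2.7\,W_0$, $\eps=2.7\times79.5$, and
\begin{align*}
K_1&=[\,0.15\ \ {-0.45}\,],&\mu_1&=0.025,\\
K_2&=[\,0.2272\ \ {-1.308}\,],&\mu_2&=0.3 .
\end{align*}
Condition \eqref{Phi} reduces to $K_jWK_j^\top<25\eps_j$, which holds, and to
\[
M_j(\mu_j)-(1-\mu_j)^{-1}(A+BK_j)W(A+BK_j)^\top\succ0 .
\]
After division by $2.7$ and rounding, these two matrices are
\[
\begin{bsmallmatrix}30.96&-1.543\\-1.543&0.231\end{bsmallmatrix}\succ0,\qquad
\begin{bsmallmatrix}0.0010&-0.0295\\-0.0295&10.79\end{bsmallmatrix}\succ0 .
\]
The law $\sat(K_2x)$ therefore has a certified basin of $2.7$ times the area. The attractor is the same, up to replacing $79.54$ by $79.5$.

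\subsection{Data-driven local stabilization}
Let $n=2$, $m=1$, $\bar u_1=1$ and $\lambda=0$. For $0<a<1/2$, $b=1-3a^2/4$ and a small $\gamma>0$, take the three samples
\[
\mathcal Z=\diag(\gamma/b,1,1),\qquad\mathcal X^+=\begin{bsmallmatrix}0&a&1\\a&0&0\end{bsmallmatrix}\mathcal Z,
\]
with $\Delta=\diag(\gamma^2,\gamma^4)$. The set $\mathcal C$ consists of the matrices $\hat\Theta+\diag(1,\gamma)\Upsilon\diag(b,\gamma,\gamma)$ with $\|\Upsilon\|\le1$. It contains the family
\begin{equation}\label{family}
x_1^+=\beta x_1+ax_2+\sat(u),\quad x_2^+=ax_1,\quad|\beta|\le b,
\end{equation}
and it tends to this family as $\gamma\to0$.

The gain $K=[k_1\ k_2]$ of Proposition~\ref{prop} makes $z^2-(\beta+k_1)z-a(a+k_2)$ Schur stable. This polynomial is then positive at $(z,\beta)=(1,b)$ and at $(-1,-b)$. Adding the two inequalities gives $k_2<-a/4$. Since $K$ does not saturate, no ellipsoid certified by \cite[Th.~2]{ST} contains the disc $|x|\le4/a$.

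Now apply $u=-ax_2$ on the disc $|x|\le a^{-2}$. We have $|ax_2+\sat(u)|=\max\{a|x_2|-1,0\}\le a^2x_2^2/4$. Along \eqref{family}, this gives
\[
|x^+|^2\le\big(b|x_1|+\tfrac14a^2x_2^2\big)^2+a^2x_1^2\le(a^2+b^2)x_1^2+\tfrac9{16}x_2^2 .
\]
Since $a^2+b^2<1$, the pair $(a^{-4}I,\eps)$ is achievable for small $\gamma$. Theorem~\ref{th2} thus certifies the disc of radius $a^{-2}$, with a saturated linear gain. The ratio of the radii is at least $1/(4a)$, which is unbounded as $a\to0$.

\subsection{Several inputs and the size of the cover}
By Kashin's theorem \cite{Kashin}, there is an absolute constant $c>0$ such that, for every $n$, some orthogonal matrix $O$ satisfies $\|y\|_1+\|O^\top y\|_1\ge c\sqrt n\,|y|$ on $\R^n$. Take $A=2I$, $B=[I\ O]$, $m=2n$, $\bar u_i=1$ and $\lambda=0$.

The support function of $B\mathbb U$ is $\|B^\top y\|_1$. The ball of radius $c\sqrt n/2$ can therefore be steered to zero in one step. By Corollary~\ref{cor}(b), for $k\le n$ the cover $\mathcal T(k,1/2)$ certifies a ball of radius at least $c\sqrt{k/12}$, and $\ln L$ is at most of order $k\ln(2n)$.

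Conversely, we claim that any cover certifying some $W\succeq r^2I$ satisfies
\begin{equation}\label{lower}
L\ge(4/3)^{\lfloor r^2/64\rfloor}.
\end{equation}
Let $s=\min\{\lfloor r^2/64\rfloor,2n\}$, which we may assume positive. For a set $\mathcal I$ of $s$ inputs, consider the weight with $\sigma_0=1/2$ and $\sigma_i=1/(2s)$ on $\mathcal I$. By \eqref{Gbound}, \eqref{test} and the cover property, some $K=K_{1\ell}$ satisfies
\[
(A+BK)^\top P(A+BK)+\tfrac1s\textstyle\sum_{i\in\mathcal I}K_{(i)}^\top K_{(i)}\prec2P .
\]
Put $\tilde K=KW^{1/2}$. Then $\|2I+P^{1/2}B\tilde K\|<\sqrt2$ and $\|P^{1/2}B\|\le\sqrt2/r$, so that $\tilde K^\top\tilde K\succeq(r^2/8)I\succeq8sI$.

Call a row of $\tilde K$ \emph{short} if its squared norm is less than $2s$. The rows in $\mathcal I$ are short. Suppose that at most $n/2$ rows are not short. The trace of $\tilde K^\top\tilde K$ on their common kernel is then at least $8s\cdot n/2$ and less than $2s\cdot2n$, which is impossible. So fewer than three quarters of the rows are short. It follows that $s<2n$, and that each gain serves at most a fraction $(3/4)^s$ of the sets $\mathcal I$. This proves \eqref{lower}.

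By Proposition~\ref{prop} and \eqref{lower} with $L=1$, the design of \cite{ST} is confined to $r<8$, whereas a radius of order $\sqrt m$ is achievable. Moreover, on this example and among covers, $\ln L$ has the best possible order in Lemma~\ref{lem:cover}, up to a factor $\ln m$.

\section{Conclusion}\label{sec:concl}
The sector condition in the data-driven design of saturated feedback has been replaced by weighted inequalities, each with its own gain. The resulting hierarchy characterizes the pairs of ellipsoids on which some state feedback enforces quadratic dissipation. It also characterizes the plain Lyapunov decrease when the model is known or the loop is undisturbed. In the remaining case necessity holds up to a factor two on the noise amplitudes, and we have not determined the best constant. Other open questions concern instantaneous bounds on the data noise, and an exact condition for the restricted structure $\sat(Kx)$ with several inputs.

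\section*{Appendix A: Proof of Lemma \ref{lem:one}}
\begin{proof}
Let $\mathcal J=\{\eta>0:M\succ\eta Q\}$, an open interval. For $\eta\in\mathcal J$, define
\[
\varphi(x,u,\eta)=|\Theta\xi|^2_{(M-\eta Q)^{-1}}+\eta^{-1}\xi^\top N\xi+u^\top Tu-x^\top\Pi x .
\]

\emph{Step 1: a multiplier for each state.} Fix $x\ne0$, and take $u$ from the hypothesis. By continuity there are $r>\xi^\top N\xi$ and $c<x^\top\Pi x-u^\top Tu$ such that $|\Theta\xi+Q^{1/2}v|^2_{M^{-1}}\le c$ for $|v|^2\le r$. The S-procedure with one strictly feasible constraint is lossless \cite{Boyd}. It gives $a\ge0$ such that
\[
|\Theta\xi+Q^{1/2}v|^2_{M^{-1}}+a(r-|v|^2)\le c\qquad\forall v .
\]
In particular, $Q^{1/2}M^{-1}Q^{1/2}\preceq aI$. If $1/\eta$ is slightly larger than $a$, then $\eta\in\mathcal J$, and \eqref{id} gives $\varphi(x,u,\eta)<0$.

Since $T\succ0$, the minimum of $\varphi$ in $u$ is attained at a linear function $u=K(\eta)x$. It equals $x^\top F(\eta)x$, with $F$ continuous. It is also convex in $\eta$, because $\varphi$ is jointly convex in $(u,\eta)$. Hence
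\[
\mathcal J_x=\{\eta\in\mathcal J:x^\top F(\eta)x<0\}
\]
is a nonempty interval for every $x\ne0$.

\emph{Step 2: a common multiplier.} We need $F(\eta)\prec0$ for some $\eta$. Suppose instead that $\mathcal B_\eta=\{x:|x|=1,\ x^\top F(\eta)x\ge0\}$ is nonempty for all $\eta\in\mathcal J$.

The set $\mathcal B_\eta$ is connected once $x$ and $-x$ are identified. Indeed, by shrinking the components along the negative eigenspaces of $F(\eta)$ and normalizing, any of its points is joined within $\mathcal B_\eta$ to the unit sphere of the remaining eigenspaces.

For $x\in\mathcal B_\eta$, the interval $\mathcal J_x$ has a point on the left of $\eta$ or a point on the right, but not both. Each alternative is an open condition on $(x,\eta)$ and is even in $x$. The side is therefore the same for all $x\in\mathcal B_\eta$, and depends on $\eta$ only.

This side is locally constant in $\eta$. To see this, let $\eta_k\to\eta$ and $x_k\in\mathcal B_{\eta_k}$. A subsequence of $x_k$ converges to some $x\in\mathcal B_\eta$, and along it $(x_k,\eta_k)$ eventually has the same side as $(x,\eta)$. So the side is constant on $\mathcal J$.

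By compactness of the sphere, however, some finite subset of $\mathcal J$ meets every $\mathcal J_x$. The side is ``right'' at its smallest element and ``left'' at its largest one, a contradiction.
\end{proof}

\section*{Appendix B: Proof of Lemma \ref{lem:two}}
\begin{proof}
\emph{Step 1: separation.} Write $\mathsf A^\top y+\mathsf C^\top\zeta=\begin{bsmallmatrix}g\\h\end{bsmallmatrix}$, with $g\in\R^n$ and $h\in\R^m$. By a Schur complement, the conclusion says that the quadratic form
\begin{multline*}
(1-\mu)|x|_P^2+|y|^2-\mu^{-1}|E_2^\top y|^2\\
+\eta\big(|\zeta|^2-|E_1^\top y|^2\big)-2g^\top x-2h^\top Kx
\end{multline*}
in $(x,y,\zeta)$ is positive definite for some $K$ and $\eta,\mu>0$. Suppose that it never is.

The form is concave in $(K,\eta,\mu)$. The symmetric matrices lying below one of these forms thus make up a convex set, which misses the positive definite cone. Separation gives a nonzero matrix $\Omega\succeq0$ whose inner product with every one of the forms is nonpositive.

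Let $(x,y,\zeta)$ be a random vector with second moment matrix $\Omega$. Varying $K$, letting $\eta\to\infty$, and letting $\eta\to0$ while optimizing $\mu$, we obtain respectively
\begin{gather}
\E\,hx^\top=0,\qquad\E|\zeta|^2\le\E|E_1^\top y|^2,\label{d1}\\
\E\big(|x|_P^2+|y|^2-2g^\top x\big)\le2\big(\E|x|_P^2\;\E|E_2^\top y|^2\big)^{1/2}.\label{d2}
\end{gather}
If $x$ vanished almost surely, so would $y$ and then $\zeta$. Hence $\E|x|_P^2>0$.

Write $y=F_1x+y'$ and $\zeta=F_2x+\zeta'$, with $\E\,y'x^\top=0$ and $\E\,\zeta'x^\top=0$. Discarding $\zeta'$ preserves \eqref{d1} and \eqref{d2}, so we take $\zeta=F_2x$. The first relation in \eqref{d1} then says that the last $m$ rows of $\mathsf A^\top F_1+\mathsf C^\top F_2$ vanish on the range $\mathcal V$ of $\E\,xx^\top$.

\emph{Step 2: rank reduction.} We use the argument of \cite{Pataki}. Keep $F_1$ and $F_2$ fixed. Vary $X=\E\,xx^\top\succeq0$, with range in $\mathcal V$, and $X'=\E\,y'y'^\top\succeq0$, while preserving the three linear functions
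\[
\E|x|_P^2,\qquad\E|E_2^\top y|^2,\qquad\E\big(|\zeta|^2-|E_1^\top y|^2\big).
\]
On this convex set $X$ is bounded, and the left side of \eqref{d2} equals $\Tr X'$ plus a linear function of $X$. It therefore attains its minimum at an extreme point, where \eqref{d1} and \eqref{d2} still hold.

At this point, the ranks $r\ge1$ and $r'$ of $X$ and $X'$ satisfy
\[
r(r+1)/2+r'(r'+1)/2\le3 .
\]
Otherwise, some nonzero symmetric perturbation supported on the two ranges would preserve the three functions, and a small multiple of it could be both added and subtracted. So either $r=1$ and $r'\le1$, or $r=2$ and $r'=0$.

\emph{Step 3: choice of a distribution.} We realize $(X,X')$ by a finitely supported distribution with $x\ne0$ and $\E[y'\,|\,x]=0$, such that
\begin{gather}
|\zeta|\le2\,\E\big[\,|E_1^\top y|\ \big|\ x\big],\label{r1}\\
\big(\E|x|_P^2\;\E|E_2^\top y|^2\big)^{1/2}\le2\,\E\big(|x|_P|E_2^\top y|\big).\label{r2}
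\end{gather}

If $r=1$, take $x$ constant and $y'=\pm y_0$ with equal probabilities, where $xx^\top=X$ and $y_0y_0^\top=X'$. A nonnegative variable $a$ with two equally likely values satisfies $(\E a^2)^{1/2}\le\sqrt2\,\E a$. With \eqref{d1}, this gives \eqref{r1} and \eqref{r2}.

If $r=2$, then $y=F_1x$. Write $X=UU^\top$ and $x=Uz$, with $z\in\R^2$. Multiply $U$ on the right by an orthogonal matrix so that
\[
|\zeta|^2-4|E_1^\top y|^2=c_1z_1^2+c_2z_2^2,\qquad c_1\ge c_2 .
\]
Let $b=\E|\zeta|^2$. We have $c_1\le b$, and $c_1+c_2\le-3b$ by \eqref{d1}. Hence $c_2\le0$ and $3c_1+c_2\le0$.

Let $z$ be uniform on the three points $\sqrt2\,(0,1)$ and $\sqrt2\,(\pm\sqrt3/2,-1/2)$, so that $\E\,zz^\top=I$. At these points the form above equals $2c_2$ or $(3c_1+c_2)/2$. This proves \eqref{r1}.

The three values of $x$ sum to zero. The three values of $|x|_P$ therefore satisfy the triangle inequalities, and so do those of $|E_2^\top y|$. Both triples are thus nonnegative combinations of $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Any two of these generators satisfy $\alpha^\top\beta\ge|\alpha||\beta|/2$. This inequality passes to nonnegative combinations, by bilinearity and the triangle inequality. This proves \eqref{r2}.

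\emph{Step 4: contradiction.} For each value of $x$, take $u$ from the hypothesis. Since $x\in\mathcal V$ and $\E[y'\,|\,x]=0$, we have $\E[h\,|\,x]=0$. Hence $\E\,g^\top x=\E(y^\top\mathsf A\xi+\zeta^\top\mathsf C\xi)$. Combining \eqref{d2}, \eqref{r1} and \eqref{r2} gives
\begin{multline*}
\tfrac12\E\big(|x|_P^2+|y|^2\big)\\
\le\E\big(y^\top\mathsf A\xi+2|\mathsf C\xi||E_1^\top y|+2|x|_P|E_2^\top y|\big).
\end{multline*}
The integrand on the right equals $y^\top(\mathsf A\xi+E_1v+E_2d)$ for some $|v|\le2|\mathsf C\xi|$ and $|d|\le2|x|_P$. By the hypothesis, it is strictly less than $\frac12(|x|_P^2+|y|^2)$. This contradiction completes the proof.
\end{proof}

\end{document}
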